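# An Adjusted Marginal $R^2$ for Generalized Linear Mixed Models: Inference with Weak Signals, Many Fixed Effects and Large Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal quasi-$R^2$ of Qin et al. (2026) measures the variation explained by the fixed effects of a generalized linear mixed model. Its normal approximation assumes a fixed number $p$ of coefficients and $M\to\infty$ clusters of bounded size, and it degenerates as the estimand $\rho^2$ approaches zero. We remove these three restrictions together. We construct an adjusted estimator with error $O_p(\rho/\sqrt M+\sqrt p/M)$ at every signal strength, including zero, when $p\le M^{2/3-\tau}$ and cluster sizes grow at most polynomially. This rate is minimax, and the exponent $2/3$ is sharp for the estimator. Under a lower bound on its variance, the estimator is asymptotically normal if and only if $M\rho^2+p\to\infty$. For the unadjusted estimator the corresponding condition is $M\rho^2/p^2\to\infty$, which cannot be weakened. We also give a confidence interval of optimal order whose coverage is uniform and requires no variance lower bound.

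**Keywords:** coefficient of determination; generalized linear mixed models; bias reduction; increasing dimension; uniform inference

## 1 Introduction

Analyses based on generalized linear mixed models (GLMMs) often report a marginal $R^2$, the share of variation attributed to the fixed effects (Nakagawa & Schielzeth, 2013). Qin et al. (2026) gave this idea a geometric definition, a fixed-design estimand $\rho_M^2$ and a two-step estimator $\hat R^2$. Their Theorem 2 states that $\sqrt M(\hat R^2-\rho_M^2)$ is asymptotically normal as the number of clusters $M$ grows.

That theorem leaves three questions open. First, its limiting variance vanishes at $\rho_M^2=0$, and its logit interval can never contain that value. The authors' simulations show undercoverage for weak signals. Second, the number of fixed effects is held constant, although factorial designs can have many coefficients relative to $M$. Third, the clusters must have bounded size.

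Related work treats parts of this problem. For quadratic forms in linear regression coefficients, Kline et al. (2020) and, with clustering, Kolesár et al. (2026) obtain inference with very many regressors. They rely on the exact unbiasedness of leave-out least squares, which is lost under a nonlinear link. Bei and Navjeevan (2026) study inference near points at which the gradient of a functional vanishes.

For nonlinear estimating equations, plug-in estimators can fail once $p^2$ reaches the sample size (Portnoy, 1988). The closest result to ours is that of Lin et al. (2024). With $M$ independent and identically distributed observations, they linearize a jackknife estimator with remainder $M^{-1/2}(p^{3/2}/M+\sqrt{p/M})$, up to logarithms. Near $\rho_M^2=0$ this bound exceeds the entire sampling error $\sqrt p/M$. They also assume subexponential tails, which Poisson responses with Gaussian random effects lack, and bounded third derivatives, whereas a factor with $p$ levels can give third derivatives of order $\sqrt p$. Higher-order corrections reach larger dimensions when higher derivatives are suitably controlled (Koltchinskii & Li, 2023; Chang & Kuchibhotla, 2026).

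We write $\rho_M^2$ as the squared length of a vector, correct the bias of that vector, and subtract the trace of its sandwich covariance. The correction of the estimating equation is of the type introduced by Firth (1993) and made empirical by Kosmidis and Lunardon (2024). Our main result is a second-order expansion whose remainder has the form obtained by Lin et al., multiplied by $\rho_M+\sqrt{p/M}$. It is therefore negligible at every signal strength. Apart from bounded linear predictors, the fixed-effect design needs only a leverage bound.

Sections 2 and 3 define the model and the estimator. Section 4 states the asymptotic results, Section 5 discusses their scope, and Appendix A contains the proofs.

## 2 The Marginalized Quasi-GLM

### 2.1 Population Estimand

We use the setting of Qin et al. (2026). The responses $y_1,\dots,y_n$ fall into $M$ independent clusters of sizes $n_j$. The fixed $n\times p$ design $X$ contains an intercept. Only its column space matters, so we take $X^TX=nI$.

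Let $\eta_i=x_i^T\beta$, and let $\gamma$ collect a fixed number of variance and dispersion parameters. Integrating out the random effects gives a marginal mean $m_i(\eta_i,\gamma)$ and a marginal variance $V_i^{\rm marg}(\eta_i,\gamma)$. The working variance $V_i(\eta_i,\gamma)$ is the variance function of the family evaluated at $m_i$. Put $m_i'=\partial m_i/\partial\eta_i$ and $w_i^\star=(m_i')^2/V_i$, and let $\bar\eta_w$ be the $w^\star$-weighted mean of the $\eta_i$. The signal, noise and estimand are
$$
\mathcal F=\frac1n\sum_iw_i^\star(\eta_i-\bar\eta_w)^2,\qquad 
\mathcal N=\frac1n\sum_i\frac{\operatorname{Var}(y_i)}{V_i},\qquad 
\rho_M^2=\frac{\mathcal F}{\mathcal F+\mathcal N},
$$
evaluated at the true $(\beta_0,\gamma_0)$.

### 2.2 The Two-Step Estimator

**Step 1 (GLMM fitting).** Estimate $(\beta^{(1)},\gamma)$ by setting the gradient of $\sum_B\omega_B\ell_B$ to zero. Each block $B$ is a set of observations from one cluster, $\ell_B$ is its marginal log-likelihood, and $\omega_B\ge0$. Whole clusters with $\omega_B=1/n$ give maximum likelihood, as in Qin et al. For large clusters one may take all within-cluster pairs with $\omega_B=1/\{n(n_j-1)\}$, a pairwise likelihood (Varin et al., 2011).

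**Step 2 (Quasi-GLM evaluation).** Solve the quasi-score equation for $\beta$ at $\hat\gamma$. Then $\hat R^2=\hat{\mathcal F}/(\hat{\mathcal F}+\hat{\mathcal N})$, where $\hat{\mathcal N}=n^{-1}\sum_i(y_i-\hat m_i)^2/\hat V_i$.

Following Newey and McFadden (1994), we stack the steps. Let $\vartheta=(\beta^{(1)},\gamma,\beta,\kappa)$ with $\kappa$ scalar, and let $U=\sum_jU_j$, where
$$
U_j(\vartheta)=\left(\sum_{B\subset j}\omega_B\nabla_{(\beta^{(1)},\gamma)}\ell_B,\quad 
\frac1n\sum_{i\in j}x_im_i'\frac{y_i-m_i}{V_i},\quad 
\frac1n\sum_{i\in j}\Big\{\frac{(y_i-m_i)^2-V_i^{\rm marg}}{V_i}-\kappa\Big\}\right).
$$
The two-step fit solves $U(\hat\vartheta)=0$. The true value is $\vartheta_0=(\beta_0,\gamma_0,\beta_0,\kappa_0)$, with $\kappa_0$ chosen so that $\mathrm EU(\vartheta_0)=0$.

We call the marginal variance *correct* if $V_i^{\rm marg}=\operatorname{Var}(y_i)$ at the true parameter for all $i$. This holds under the GLMM, and we assume it only where stated.

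## 3 Adjusted $R^2$ Calculation on the Quasi-GLM

### 3.1 The Signal Vector

Define $b(\vartheta)\in\mathbb R^n$ by
$$
b_i(\vartheta)=\Big(\frac{w_i^\star}{nD}\Big)^{1/2}(\eta_i-\bar\eta_w),\qquad 
D(\vartheta)=\mathcal F(\beta,\gamma)+\frac1n\sum_i\frac{V_i^{\rm marg}}{V_i}+\kappa .
$$
Then $\rho_M^2=\|b(\vartheta_0)\|^2$ and $\hat R^2=\|b(\hat\vartheta)\|^2$.

Dots denote derivatives in $\vartheta$, and second derivatives are written as bilinear maps. The empirical influence of cluster $j$ is $\xi_j(\vartheta)=-\dot U(\vartheta)^{-1}U_j(\vartheta)$.

### 3.2 The Adjusted Estimator

**Step 3 (Adjusted refit).** With $\hat\xi_j=\xi_j(\hat\vartheta)$, compute
$$
\hat c=\sum_j\Big\{\dot U_j(\hat\vartheta)\hat\xi_j+\tfrac12\ddot U(\hat\vartheta)[\hat\xi_j,\hat\xi_j]\Big\}.
$$
Let $\check\vartheta$ be the solution of $U(\vartheta)=\hat c$ nearest to $\hat\vartheta$, and put $\check\xi_j=\xi_j(\check\vartheta)$.

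**Step 4 (Adjusted length).** Compute
$$
\tilde b=b(\check\vartheta)-\tfrac12\sum_j\ddot b(\check\vartheta)[\check\xi_j,\check\xi_j],\qquad 
\check\zeta_j=\dot b(\check\vartheta)\check\xi_j,\qquad 
\tilde\Omega=\sum_j\check\zeta_j\check\zeta_j^T .
$$
The adjusted estimator and its estimated variance are
$$
\tilde R^2=\|\tilde b\|^2-\operatorname{tr}\tilde\Omega,\qquad 
\tilde\sigma^2=\big(4\tilde b^T\tilde\Omega\tilde b-2\operatorname{tr}\tilde\Omega^2\big)_+ .
$$
Like the classical adjusted $R^2$, this estimator can be negative.

## 4 Asymptotic Theory

### 4.1 Regularity Conditions

Assumptions (R1)–(R5) are stated in Appendix A. They require:

1. $2\le p\le M^{2/3-\tau}$ for some $\tau>0$, leverages $O(p/n)$, cluster sizes $O(n/M)$, and $n$ polynomial in $M$;
2. a correct, smooth marginal mean and bounded linear predictors;
3. blocks of bounded size, and finite moments;
4. nonsingular information in Step 1;
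5. selection of the consistent root, whose existence and uniqueness we prove.

The design and the true distribution may change with $M$. Each result holds along every such sequence, and hence uniformly over all models that satisfy the assumptions with the same constants.

**Proposition 1 (Standard Families).** *Suppose that the data follow a GLMM with Gaussian random effects, bounded random-effect covariates and bounded $x_i^T\beta_0$. Let the responses be Gaussian with identity link; Poisson, negative binomial, gamma, inverse Gaussian or Tweedie of fixed power in $(1,2)$, with log link; beta with logit link; or binomial with boundedly many trials and logit or probit link. Let $\gamma_0$ be fixed, with positive dispersion and a smoothly parametrized, positive definite random-effect covariance. Then (R2) and the conditions on $y_i$ and $\ell_B$ in (R3) hold.*

### 4.2 Asymptotic Properties

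Functions written without an argument are evaluated at $\vartheta_0$. Define
$$
J=-\mathrm E\dot U,\qquad \delta_j=J^{-1}(U_j-\mathrm EU_j),\qquad \zeta_j=\dot b\,\delta_j,\qquad Z=\sum_j\zeta_j,\qquad \Omega=\operatorname{Var}(Z),
$$
$$
\sigma_{1,M}^2=4b^T\Omega b,\qquad \sigma_M^2=\sigma_{1,M}^2+2\operatorname{tr}\Omega^2,\qquad s_M=\frac{\rho_M}{\sqrt M}+\frac{\sqrt p}{M}.
$$
We write $A\prec a$, or $A=O_\prec(a)$, if $\|A\|=O_p(M^ca)$ for every $c>0$.

The assumptions imply $\sigma_M=O(s_M)$. Some statements also use the reverse bound
$$
\liminf_M\sigma_M/s_M>0.\tag{N}
$$
When $\rho_M$ is bounded away from zero, (N) says that the first-order variance $M\sigma_{1,M}^2$ does not vanish. A sufficient condition near zero follows Lemma A.1.

**Theorem 1 (Unadjusted Estimator).** *Under (R1)–(R5),*
$$
\hat R^2-\rho_M^2=2b^TZ+O_p(p/M).
$$
*If (N) holds and $M\rho_M^2/p^2\to\infty$, then $(\hat R^2-\rho_M^2)/\sigma_{1,M}\xrightarrow{d}N(0,1)$.*

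Here $2Mb^T\zeta_j$ is the influence function of Qin et al., with finite-sample matrices in place of their limits. Fixed $p$ and bounded clusters give their conclusion. Our main result covers all signal strengths.

**Theorem 2 (Uniform Expansion and Asymptotic Normality).** *Assume (R1)–(R5).*

*(a) The adjusted estimator satisfies*
$$
\tilde R^2-\rho_M^2=2b^TZ+\sum_{j\ne l}\zeta_j^T\zeta_l+O_\prec\Big(s_M\Big\{\frac{p^{3/2}}M+\sqrt{\frac pM}\Big\}\Big).
$$
*The remainder is $o_p(s_M)$, and $\tilde R^2-\rho_M^2=O_p(s_M)$.*

*(b) Under (N), with $G\sim N(0,\Omega)$, the bounded Lipschitz distance between the laws of*
$$
\frac{\tilde R^2-\rho_M^2}{\sigma_M}\quad\text{and}\quad\frac{\|b+G\|^2-\rho_M^2-\operatorname{tr}\Omega}{\sigma_M}
$$
*tends to zero.*

*(c) Under (N), $(\tilde R^2-\rho_M^2)/\sigma_M\xrightarrow{d}N(0,1)$ if and only if $M\rho_M^2+p\to\infty$. In that case $\tilde\sigma/\sigma_M\xrightarrow{p}1$ if the marginal variance is correct.*

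**Confidence Interval Construction.** We let the data choose between a normal and a conservative critical value, a device familiar from weak identification (Andrews & Cheng, 2012). Fix $k_M\to\infty$ with $k_M\le\log M$. Let $\tilde\lambda=\|\tilde\Omega\|$ and $\tilde s=\|\tilde b\|/\sqrt M+\sqrt p/M$. Define
$$
\mathrm{CI}_{1-\alpha}=\big\{r\in[0,1]:|\tilde R^2-r|\le\mathcal H(r)+\tilde s/k_M\big\},
$$
$$
\mathcal H(r)=\begin{cases}z_{1-\alpha/2}\,\tilde\sigma,&\tilde\sigma\ge k_M\tilde\lambda,\\ \{(4\tilde\lambda r+2\operatorname{tr}\tilde\Omega^2)/\alpha\}^{1/2},&\text{otherwise.}\end{cases}
$$
This set is an interval because $\mathcal H$ is concave.

**Theorem 3 (Uniform Coverage).** *Under (R1)–(R5) alone,*
$$
\liminf_M\mathrm P(\rho_M^2\in\mathrm{CI}_{1-\alpha})\ge1-\alpha,
$$
*and the interval has length $O_p(s_M)$. If also (N) holds, the marginal variance is correct and $(M\rho_M^2+p)/k_M^2\to\infty$, then the coverage tends to $1-\alpha$.*

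### 4.3 Sharpness

Consider the Gaussian random-intercept model with clusters of common size $n_0\ge2$ and both variance components equal to $1/2$. Let the covariates be constant within clusters, and use the pairwise likelihood in Step 1. For $n_0=2$ this is maximum likelihood.

**Theorem 4 (Lower Bounds).** *If this model satisfies (R1) and $\max_i|x_i^T\beta_0|\le K$, then it satisfies (R2)–(R5) and (N). Moreover:*

*(a) For $\rho_M>0$, the normal limit in Theorem 1 holds only if $M\rho_M^2/p^2\to\infty$.*

*(b) No estimator has error $o_p(s_M)$ uniformly over $\max_i|x_i^T\beta_0|\le K+1$. Suppose that an interval $I_M$ has asymptotic coverage at least $1-\alpha>1/2$ uniformly over this set. Then, for some $c>0$, $\liminf\mathrm P(|I_M|\ge cs_M)\ge c$ along every sequence with $\max_i|x_i^T\beta_0|\le K$.*

*(c) Theorem 2(c) fails if $\tau=0$ is allowed in (R1), even when the variance components are known.*

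## 5 Discussion

For a fixed positive signal, the adjustment extends normal inference from $p=o(M^{1/2})$ to $p\le M^{2/3-\tau}$. When $p\to\infty$, it also removes every requirement on the signal. Under (N), a nonnormal limit remains only when $p$ and $M\rho_M^2$ both stay bounded, and Theorem 3 covers that case too.

Our moment condition is formally stronger than that of Qin et al., but Proposition 1 verifies it for the response families that they list. We retain their assumption of interior variance components.

For unbounded clusters, Step 1 uses a composite likelihood. In many models this choice does not affect $\hat R^2$. Take a random intercept, an identity, log or probit link, and a working variance equal to the dispersion times a known function of the mean. Changing $\gamma$ then transforms $\eta$ affinely and rescales all $V_i$ by one factor. Neither operation changes $\hat R^2$, so Theorem 1 also describes the estimator based on full maximum likelihood.

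We do not claim that the exponent $2/3$ is a barrier for all estimators. In addition, $s_M$ is a worst-case rate over designs. With a weak signal, large clusters and only within-cluster covariates, (N) can fail. The interval then remains valid but may be longer than necessary. All results here are asymptotic, and we have not studied finite-sample performance.

## Appendix A: Derivation

### Regularity Conditions

The constants $K$, $K_q$ and $\tau>0$ do not depend on $M$.

**Assumption (R1) (Design and Clusters).** We have $2\le p\le M^{2/3-\tau}$, $\|x_i\|^2\le Kp$, $n_j\le Kn/M$ and $n\le M^K$.

**Assumption (R2) (Marginal Moments).** With $\eta_{0i}=x_i^T\beta_0$, we have $\mathrm Ey_i=m_i(\eta_{0i},\gamma_0)$, $|\eta_{0i}|\le K$ and $\mathcal N\ge1/K$. Within distance $1/K$ of $(\eta_{0i},\gamma_0)$, the functions $m_i,V_i,V_i^{\rm marg}$ and their derivatives up to order four are continuous and bounded by $K$, and $|m_i'|,V_i\ge1/K$.

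**Assumption (R3) (Blocks and Integrability).** The blocks are distinct, $|B|\le K$, and $\sum_{B\ni i}\omega_B\le K/n$. As a function of $((\eta_i)_{i\in B},\gamma)$, each $\ell_B$ is four times continuously differentiable within distance $1/K$ of the true value. At the true value its gradient has mean zero. For every $q$, the responses and the suprema over this ball of the derivatives of orders one to four have $q$th absolute moments at most $K_q$.

**Assumption (R4) (Information).** The expected Hessian of $\sum_B\omega_B\ell_B$ in $(\beta^{(1)},\gamma)$ at the true value has an inverse of norm at most $K$.

**Assumption (R5) (Choice of Root).** The root used satisfies $|\hat\vartheta-\vartheta_0|_\infty=o_p(1)$, in the norm defined below. By Lemma A.3, such a root exists and is unique with probability tending to one. Thus (R5) is automatic when the equations have only one solution.

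### Notation

Put $h=p/M$, $\rho=\rho_M$, $\sigma=\sigma_M$, $\lambda=\|\Omega\|$ and $s=s_M=(\rho+\sqrt h)/\sqrt M$. Both $h$ and $\sqrt p\,h$ tend to zero at a polynomial rate. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_q=(\mathrm E\|A\|^q)^{1/q}$. Constants $C$ depend only on the assumptions and on $q$.

Let $t$ range over all blocks and all observations. There are at most $M^C$ such terms, and
$$
U_j(\vartheta)=\sum_{t\in j}\omega_tA_t^Tf_t(A_t\vartheta).
$$
For a block, $A_t\vartheta=((x_i^T\beta^{(1)})_{i\in B},\gamma)$ and $f_t=\nabla\ell_B$. For an observation, $\omega_t=1/n$, $A_t\vartheta=(x_i^T\beta,\gamma,\kappa)$ and
$$
f_t=\big(m_i'(y_i-m_i)/V_i,\ 0,\ \{(y_i-m_i)^2-V_i^{\rm marg}\}/V_i-\kappa\big).
$$
Assumptions (R1) and (R3) give
$$
\|A_t\|_F^2\le Cp,\qquad\sum_{t\in j}\omega_t\le C/M,\qquad\Big\|\sum_t\omega_tA_t^TA_t\Big\|\le C.\tag{1}
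$$
By Cauchy–Schwarz, for any vectors $g_t$,
$$
\Big\|\sum_t\omega_tA_t^Tg_t\Big\|^2\le C\sum_t\omega_t\|g_t\|^2.\tag{2}
$$
The matrix $J$ is bounded and block triangular. Its diagonal blocks are the information in (R4), $n^{-1}\sum_iw_i^\star x_ix_i^T$ and $1$. Hence $\|J^{-1}\|\le C$.

Define $|v|_\infty=\max_t\|A_tv\|\le C\sqrt p\|v\|$ and $\mathcal U=\{\vartheta:|\vartheta-\vartheta_0|_\infty\le r_0\}$. We take $r_0\le1/K$ small enough that $D\ge1/(2K)$ on $\mathcal U$. Let $e_t\ge1$ be an envelope on $\mathcal U$ for $f_t$ and its first three derivatives. We may take $\|e_t\|_q\le C$, so that $\max_te_t\prec1$.

Finally, put
$$
\Delta=\sum_j\delta_j,\qquad L_j=\dot U_j-\mathrm E\dot U_j,\qquad L=\sum_jL_j,\qquad H=\mathrm E\ddot U.
$$
Let $S(\vartheta)$, $\Xi(\vartheta)$ and $\Xi_0$ be the matrices with columns $U_j(\vartheta)$, $\xi_j(\vartheta)$ and $\delta_j$.

In Lemmas A.1–A.6 we suppose that each $f_t$ has mean zero at $\vartheta_0$, as it does when the marginal variance is correct. Lemma A.7 removes this restriction.

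We use two published inequalities. For martingale differences $X_j$ in a Euclidean space and $q\ge2$,
$$
\Big\|\sum_jX_j\Big\|_q^2\le(q-1)^2\sum_j\|X_j\|_q^2\tag{3}
$$
(Burkholder, 1988). For independent centered $d\times d$ matrices $X_j$ with sum $W$,
$$
(\mathrm E\|W\|^2)^{1/2}\le C\{\log(2d)\max(\|\mathrm EWW^T\|,\|\mathrm EW^TW\|)\}^{1/2}+C\log(2d)(\mathrm E\max_j\|X_j\|^2)^{1/2}\tag{4}
$$
(Tropp, 2016).

### Proof of Proposition 1

The marginal moments are Gaussian integrals of smooth functions whose derivatives grow at most exponentially. Compactness gives (R2).

Let $\Lambda=C(1+\sum_{i\in B}|y_i|)^C$. Inside the bracket, also include $|\log y_i|$ for positive gamma, Tweedie and beta responses, $|\log(1-y_i)|$ for beta responses, and $1/y_i$ for inverse Gaussian responses. The conditional moments of these variables grow at most exponentially in the random effect. Thus $\Lambda$ has bounded moments of all orders.

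Near $\gamma_0$, each conditional negative log-density is at least $-\Lambda$ and has the form $N+R$, with the following properties.

- We have $N\ge0$, and its derivatives in the linear predictor and the dispersion are bounded by $C(N+\Lambda)$.
- The function $R$ and its derivatives are polynomially bounded in $\Lambda$ and the linear predictor.

With conditional mean $\mu$ and dispersion $\phi$, take $N=\mu$ for Poisson, $y/(\phi\mu)$ for gamma, and $(y/\mu-1)^2/(2\phi y)$ for inverse Gaussian responses. For Tweedie power $k$, take $N=\phi^{-1}\{y\mu^{1-k}/(k-1)+\mu^{2-k}/(2-k)\}$. Otherwise take $N=0$.

For the beta family, the bound on $R$ follows from $\log\Gamma(x)=\log\Gamma(1+x)-\log x$. For positive Tweedie responses, $R$ contains the logarithm of $\sum_{l\ge1}x^l/\{l!\,\Gamma(la)\}$, where $a=(2-k)/(k-1)$ and $x\propto y^a\phi^{-1-a}$. Its derivatives in $\log x$ are cumulants of $l$ under weights proportional to the terms. They are polynomially bounded because successive terms have ratio at most $Cx/(l+1)$.

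Write the random effect as $\Sigma^{1/2}g$ with $g$ standard normal. Up to a constant, $\ell_B=\log\int e^{-\mathcal E(g)}dg$, where $\mathcal E$ is $\|g\|^2/2$ plus the conditional negative log-densities. After enlarging $C$, we have $\mathcal E\ge\|g\|^2/2-\Lambda$, and $\mathcal E\le\Lambda$ for $\|g\|\le1$. The parameter derivatives of $\mathcal E$ are bounded by a polynomial in $\mathcal E+2\Lambda$.

Under the density proportional to $e^{-\mathcal E}$, the event $\{\mathcal E>x\}$ has probability at most
$$
Ce^\Lambda e^{-x/2}\int e^{-\mathcal E/2}dg\le Ce^{(3\Lambda-x)/2}.
$$
The derivatives of $\ell_B$ are polynomials in moments, under this density, of the derivatives of $\mathcal E$. They are therefore polynomially bounded in $\Lambda$, uniformly near the true value. Finally, the marginal score is the conditional expectation of the centered complete-data score, so it has mean zero. ∎

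### Lemma A.1 Moment and derivative bounds

*(a) For a deterministic matrix $\Gamma$ and $q\ge2$,*
$$
\|\Gamma\delta_j\|_q\le C\|\Gamma\|\sqrt p/M,\qquad\|\Gamma\Delta\|_q^2\le C\sum_j\|\Gamma\delta_j\|_q^2\le C\|\Gamma\|_F^2/M .
$$
*The same holds if summands of $\Delta$ are omitted or given independent random signs. Hence $\mathrm E\|\Delta\|^2\le Ch$, $\mathrm E|\Delta|_\infty^2\prec h$, $\max_j|\delta_j|_\infty\prec h$, $\lambda\le C/M$ and $\operatorname{tr}\Omega\le Ch$.*

*(b) We have $L\prec\sqrt h$, $\max_j\|L_j\|\prec h$ and $\Xi_0\Xi_0^T-\operatorname{Var}\Delta\prec\sqrt h/M$.*

*(c) With probability tending to one, for all $\vartheta\in\mathcal U$, $F\in\{U,b\}$ and $1\le k\le3$,*
$$
\|F^{(k)}(\vartheta)[v_1,\dots,v_k]\|+h^{-1/2}\|S^{(k)}(\vartheta)[v_1,\dots,v_k]\|_F\le C\|v_1\|\prod_{l=2}^k|v_l|_\infty.\tag{5}
$$
*Also $\|S(\vartheta)\|\le C/\sqrt M$ and $\|\dot S(\vartheta)[v]\|\le C|v|_\infty/\sqrt M$. The deterministic map $H$ obeys the same bound as $\ddot U$.*

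By symmetry, any one argument in (5) may carry the Euclidean norm.

**Proof.** (a) Minkowski's inequality gives $\|\Gamma\delta_j\|_q\le C\sum_{t\in j}\omega_t\|\Gamma J^{-1}A_t^T\|_F$. The displayed bounds follow from (1), Cauchy–Schwarz and (3). For the maxima, take $\Gamma=A_t$ and $q$ large.

(b) Let $X_j=\sum_{t\in j}\omega_tA_t^TN_tA_t$, where the $N_t$ are centered, depend on cluster $j$ only, and have bounded moments. By (1), $\|X_j\|_q\le Ch$. For a unit vector $a$,
$$
\sum_j\mathrm E\|X_ja\|^2\le Cp\sum_j\Big(\sum_{t\in j}\omega_t\|A_ta\|\Big)^2\le Ch,
$$
and likewise for $X_j^T$. Thus (4) gives $\sum_jX_j\prec\sqrt h$. This covers $L$.

For $\sum_j\delta_j\delta_j^T$, apply (4) with $\max_j\|\delta_j\|^2\prec h/M$ and $\sum_j\mathrm E\|\delta_j\|^2(a^T\delta_j)^2\le Ch/M^2$, both of which follow from (a).

(c) Taking $N_t=(e_t^2-\mathrm Ee_t^2)I$ above shows that $\|\sum_t\omega_te_t^2A_t^TA_t\|\le C$ with probability tending to one. Now
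$$
|a^TU_j^{(k)}(\vartheta)[v_1,\dots,v_k]|\le\sum_{t\in j}\omega_te_t\|A_ta\|\prod_{l=1}^k\|A_tv_l\|,\qquad 0\le k\le3.
$$
Cauchy–Schwarz over all terms gives the bounds for $U$, and taking expectations gives that for $H$. Cauchy–Schwarz within each cluster gives those for $S$. For the Frobenius bound, first use $\|A_ta\|\le C\sqrt p\|a\|$.

The quantity $\sqrt n\,b_i$ is a function, with bounded derivatives, of $A_i\vartheta$ and the averages of $w^\star$, $w^\star\eta$, $w^\star\eta^2$ and $V^{\rm marg}/V$. By the chain rule,
$$
\sqrt n\,|b_i^{(k)}(\vartheta)[v_1,\dots,v_k]|\le C\Big(\|A_iv_1\|+\frac1n\sum_{i'}\|A_{i'}v_1\|\Big)\prod_{l=2}^k|v_l|_\infty .
$$
This proves (5). The same calculation gives
$$
\|\ddot b(\vartheta)[v,v]\|^2\le\frac Cn\sum_i\|A_iv\|^4.\tag{6}
$$
∎

**Remark.** Let $B_0v$ have entries $\{w_i^\star/(nD)\}^{1/2}(x_i-\bar x_w)^Tv_\beta$, where $\bar x_w$ is the weighted mean and $v_\beta$ is the $\beta$ component. This map has rank $p-1$, its nonzero singular values are bounded below, and its range contains $b$. Moreover, $\|\dot b-B_0\|\le C\max_i|\eta_{0i}-\bar\eta_w|$. Hence (N) holds if this maximum is small enough and the eigenvalues of $M\operatorname{Var}(\Delta_\beta)$ are bounded below. The latter condition corresponds to (R4) of Qin et al.

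### Lemma A.2 Sums over columns

*Let $\Gamma,\Gamma'$ have columns $g_j,g_j'$, and put $\varrho=C\sqrt{p\log M}\,\|\Gamma\|$. For a linear or bilinear map $\mathcal T$:*

*(a) if $\|\mathcal Tv\|\le|v|_\infty$ for all $v$, then $\|\mathcal T\Gamma\|_F\le\varrho$;*

*(b) if $\|\mathcal T[v',v]\|\le\|v'\||v|_\infty$, then $\|\sum_j\mathcal T[g_j',g_j]\|\le\|\Gamma'\|_F\varrho$;*

*(c) if $\|\mathcal T[v,v]\|\le|v|_\infty^2$, then $\|\sum_j\mathcal T[g_j,g_j]\|\le\varrho^2$.*

**Proof.** Let $\epsilon$ be a vector of independent signs. Each coordinate of $A_t\Gamma\epsilon$ is sub-Gaussian with variance proxy $Cp\|\Gamma\|^2$. There are at most $M^C$ coordinates in total, so $\mathrm E_\epsilon|\Gamma\epsilon|_\infty^2\le\varrho^2$. Now use $\|\mathcal T\Gamma\|_F^2=\mathrm E_\epsilon\|\mathcal T\Gamma\epsilon\|^2$ and $\sum_j\mathcal T[g_j',g_j]=\mathrm E_\epsilon\mathcal T[\Gamma'\epsilon,\Gamma\epsilon]$. ∎

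We shall also use the following consequence of the Hoeffding decomposition. Suppose that $X_j$ has mean zero given all clusters other than $j$, and is a sum of terms that each involve at most three clusters. Then
$$
\mathrm E\Big\|\sum_jX_j\Big\|^2\le3\sum_j\mathrm E\|X_j\|^2.\tag{7}
$$
Indeed, every nonzero Hoeffding component of $X_j$ is indexed by a set of at most three clusters containing $j$. Each such set occurs for at most three values of $j$.

### Lemma A.3 Existence, uniqueness and first-order expansion

*(a) For small $r_0$, with probability tending to one, $U$ is injective on $\mathcal U$ and $\|\dot U(\vartheta)^{-1}\|\le C$ there. If $|\vartheta^*-\vartheta_0|_\infty+\sqrt p\|U(\vartheta^*)-c\|=o_p(1)$, then $U=c$ has a solution in $\mathcal U$ within distance $C\|U(\vartheta^*)-c\|$ of $\vartheta^*$.*

*(b) We have $\hat\vartheta=\vartheta_0+\Delta+O_p(h)$ and $b(\hat\vartheta)=b+Z+O_p(h)$.*

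*(c) Let $\vartheta=\vartheta_0+v\in\mathcal U$ with $v\prec\sqrt h$. Then $\|\Xi(\vartheta)\|\le C/\sqrt M$,*
$$
\|\Xi(\vartheta)-\Xi_0\|\le C(\|L\|+|v|_\infty)/\sqrt M,\qquad\|\Xi(\vartheta)-\Xi_0\|_F\prec h,
$$
*and, for $F\in\{U,b\}$,*
$$
\sum_j\ddot F(\vartheta)[\xi_j(\vartheta),\xi_j(\vartheta)]=\sum_j\ddot F[\delta_j,\delta_j]+O_\prec(h^{3/2}).\tag{8}
$$

**Proof.** (a) By (5), $\|\dot U(\vartheta)+J\|\le\|L\|+Cr_0$, and shrinking $r_0$ does not increase $C$. So $\vartheta\mapsto\vartheta+J^{-1}\{U(\vartheta)-c\}$ is a $1/2$-contraction on the convex set $\mathcal U$. It preserves the ball of radius $2\|J^{-1}\|\|U(\vartheta^*)-c\|$ about $\vartheta^*$. This ball lies in $\mathcal U$ with probability tending to one.

(b) Write $L\Delta=\sum_jL_j\delta_j+\sum_jL_j(\Delta-\delta_j)$. The first sum is $O_p(h)$ by (2) and $\|A_t\delta_j\|_q\le Ch$. The second is $O_p(h)$ by (7) and $\|L_j(\Delta-\delta_j)\|_2\le C\sqrt{ph}/M$.

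Taylor's theorem and (2) give
$$
\|U(\vartheta_0+\Delta)-L\Delta\|^2\le C\sum_t\omega_te_t^2\|A_t\Delta\|^4=O_p(h^2).
$$
Since $\sqrt p\,h\to0$, part (a) applies with $c=0$. By (R5), the resulting root is $\hat\vartheta$. The expansion of $b(\hat\vartheta)$ follows from (5) and (6).

(c) The definition of $\Xi(\vartheta)$ gives
$$
J\{\Xi(\vartheta)-\Xi_0\}=\{L+\dot U(\vartheta)-\dot U\}\Xi(\vartheta)+S(\vartheta)-S.\tag{9}
$$
The operator bounds follow from Lemma A.1(c).

For the Frobenius bound, $\|\Xi(\vartheta)\|_F\le C\sqrt h$, so $\|L\Xi(\vartheta)\|_F\prec h$. Next, $\|\{\dot U(\vartheta)-\dot U\}w\|\le C\|v\||w|_\infty$, so Lemma A.2(a) bounds the corresponding term by $O_\prec(h)$. Finally, $\|S(\vartheta)-S\|_F\le C\sqrt h\|v\|\prec h$.

To obtain (8), replace $\xi_j(\vartheta)$ by $\delta_j$ in one argument at a time, using Lemma A.2(b). Then replace $\ddot F(\vartheta)$ by $\ddot F$, using (5) with $k=3$ and Lemma A.2(c). Each replacement costs $O_\prec(h^{3/2})$. ∎

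### Lemma A.4 Second-order terms

Define the symmetric arrays and sums
$$
Q_{jl}=J^{-1}(L_j\delta_l+L_l\delta_j+H[\delta_j,\delta_l]),\qquad P_{jl}=\dot bQ_{jl}+\ddot b[\delta_j,\delta_l],
$$
$$
\Delta_2=\sum_{j<l}Q_{jl},\qquad Z_2=\sum_{j<l}P_{jl}.
$$

*(a) With $H'=\ddot U-H$, the quantities $H'[\Delta,\Delta]$, $\sum_jH'[\delta_j,\delta_j]$ and $(\sum_j\|H'[\Delta,\delta_j]\|^2)^{1/2}$ are $O_p(h^{3/2})$.*

*(b) We have $\|\Delta_2\|+|\Delta_2|_\infty+\|Z_2\|\prec h$, $b^TZ_2\prec\rho\sqrt{h/M}$, and*
$$
Z^TZ_2=\sum_{j\ne l}\zeta_j^TP_{jl}+O_\prec(h/\sqrt M).\tag{10}
$$

**Proof.** (a) Attach an independent sign $\epsilon_j$ to each cluster. Let each of $W,W'$ be either $\Delta$ or $\sum_j\epsilon_j\delta_j$. It suffices to show that $\|H'[W,W']\|_2\le Ch^{3/2}$, because averaging over the signs then gives all three claims.

Let $H_j'=\ddot U_j-\mathrm E\ddot U_j$ and $X_j=H_j'[W_{-j},W'_{-j}]$, where the subscript omits cluster $j$. Then $\|X_j\|_2\le C\sqrt p\,h/M$, so (7) gives $\|\sum_jX_j\|_2\le Ch^{3/2}$. The difference $H'[W,W']-\sum_jX_j$ has the form $\sum_t\omega_tA_t^Tg_t$. For $t\in j$, each product in $g_t$ contains a factor $A_t\delta_j$, so $\|g_t\|_2\le Ch^{3/2}$. Apply (2).

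(b) For $j\ne l$, both $Q_{jl}$ and $P_{jl}$ have mean zero given either cluster. Two applications of (3) therefore give
$$
\|a^T\Delta_2\|_q^2\le C\sum_{j<l}\|a^TQ_{jl}\|_q^2,
$$
and similarly for $Z_2$.

Let $a$ be a deterministic unit vector and $\Gamma$ a deterministic matrix. Minkowski's inequality, (1) and Lemma A.1(a) give
$$
\sum_{j\ne l}\|a^TL_j\delta_l\|_q^2\le\frac CM\sum_t\omega_t\|A_ta\|^2\sum_l\|A_t\delta_l\|_q^2\le\frac{Ch}M,
$$
$$
\sum_{j\ne l}\|\delta_j^T\Gamma\delta_l\|_q^2\le\frac CM\sum_t\omega_t\sum_l\|A_tJ^{-T}\Gamma\delta_l\|_q^2\le\frac{C\|\Gamma\|_F^2}{M^2}.
$$
If $\Gamma$ represents $a^TJ^{-1}H$ or $a^T\ddot b$, then (5) and Lemma A.2(a), applied to the identity matrix, give $\|\Gamma\|_F^2\le Cp\log M$.

Thus every unit linear functional of $\Delta_2$ or $Z_2$ has $L^q$ norm at most $C\sqrt{h\log M/M}$. This proves the bounds on $\Delta_2$, $|\Delta_2|_\infty$ and $b^TZ_2$. Summing over the $O(p)$ coordinates also gives $\sum_{j<l}\mathrm E\|Q_{jl}\|^2\prec h^2$.

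For an independent copy $\Delta'$ of $\Delta$,
$$
\sum_{j\ne l}\mathrm E\|\ddot b[\delta_j,\delta_l]\|^2\le\mathrm E\|\ddot b[\Delta,\Delta']\|^2\le C\,\mathrm E\|\Delta\|^2\,\mathrm E|\Delta'|_\infty^2\prec h^2 .
$$
Hence $\mathrm E\|Z_2\|^2=\sum_{j<l}\mathrm E\|P_{jl}\|^2\prec h^2$.

The remainder in (10) is $\sum_{j<l}\sum_{k\ne j,l}\zeta_k^TP_{jl}$. By (7) and orthogonality, its second moment is at most $3\lambda\sum_{j<l}\mathrm E\|P_{jl}\|^2\prec h^2/M$. ∎

### Lemma A.5 Expansion of the adjusted signal vector

*We have*
$$
\check\vartheta=\vartheta_0+\Delta+\Delta_2+O_\prec(h^{3/2}),\qquad|\check\vartheta-\vartheta_0|_\infty\prec\sqrt h,\qquad\tilde b=b+Z+Z_2+O_\prec(h^{3/2}).
$$

**Proof.** Let $c_0=\sum_j(L_j\delta_j+\frac12H[\delta_j,\delta_j])$. We first show that $\hat c-c_0\prec h^{3/2}$. Equation (8) and Lemma A.4(a) handle the second-derivative terms.

The difference $\sum_j\{\dot U_j(\hat\vartheta)\hat\xi_j-\dot U_j\delta_j\}$ has the form $\sum_t\omega_tA_t^Tg_t$, where, for $t\in j$,
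$$
\|g_t\|\le Ce_t\{\sqrt p\|\hat\xi_j-\delta_j\|+\|A_t(\hat\vartheta-\vartheta_0)\||\delta_j|_\infty\}.
$$
By (1) and (2), its squared norm is
$$
O_\prec\big(h\|\Xi(\hat\vartheta)-\Xi_0\|_F^2+h^2\|\hat\vartheta-\vartheta_0\|^2\big)=O_\prec(h^3).
$$
Also, $\|\mathrm E\dot U_j\|\le Ch$. So the sum $\sum_j(\mathrm E\dot U_j)\delta_j$ of independent centered vectors has second moment $O(h^3)$. This proves the claim.

Now put $\vartheta^*=\vartheta_0+\Delta+\Delta_2$. Taylor's theorem, (5) and Lemmas A.1 and A.4 give
$$
U(\vartheta^*)=-J\Delta_2+L\Delta+\tfrac12H[\Delta,\Delta]+O_\prec(h^{3/2})=c_0+O_\prec(h^{3/2}).
$$
By Lemma A.3(a), $U=\hat c$ has a solution within $O_\prec(h^{3/2})$ of $\vartheta^*$. It lies within $O_\prec(h)$ of $\hat\vartheta$. Any solution at least as close to $\hat\vartheta$ also lies in $\mathcal U$, so by injectivity this solution is $\check\vartheta$. The second claim follows because $\sqrt p\,h^{3/2}\le\sqrt h$.

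Finally,
$$
b(\check\vartheta)=b+Z+\dot b\Delta_2+\tfrac12\ddot b[\Delta,\Delta]+O_\prec(h^{3/2}).
$$
By (8), Step 4 removes the diagonal of $\frac12\ddot b[\Delta,\Delta]$ to the same accuracy. ∎

### Lemma A.6 Expansion of the sandwich matrix

*We have $\tilde\Omega-\Omega\prec\sqrt h/M$ in operator norm, and*
$$
\operatorname{tr}\tilde\Omega=\sum_j\|\zeta_j\|^2+2\sum_{j\ne l}\zeta_j^TP_{jl}+O_\prec(h^2).\tag{11}
$$

**Proof.** Let $v=\check\vartheta-\vartheta_0$. The first claim follows from Lemmas A.1(b) and A.3(c), since $\|\dot b(\check\vartheta)-\dot b\|\le C|v|_\infty\prec\sqrt h$.

Write $g_j\simeq g_j'$ if $\sum_j\|g_j-g_j'\|^2\prec h^3$. For $F\in\{U,b\}$, (5) gives
$$
\|\{\dot F(\check\vartheta)-\dot F\}w-\ddot F[\Delta,w]\|\le C(\|v-\Delta\|+\|v\||v|_\infty)|w|_\infty .
$$
The factor in parentheses is $O_\prec(h)$. Lemma A.2(a) and the bound $|v|_\infty\|\Xi(\check\vartheta)-\Xi_0\|_F\prec h^{3/2}$ then yield
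$$
\{\dot F(\check\vartheta)-\dot F\}\check\xi_j\simeq\ddot F[\Delta,\delta_j].
$$
Similarly $L\check\xi_j\simeq L\delta_j$. The bound (5) for $S$ gives $U_j(\check\vartheta)-U_j\simeq\dot U_j\Delta$.

Substitute these relations into (9), and replace $\ddot U$ by $H$ using Lemma A.4(a). We obtain
$$
\check\zeta_j-\zeta_j\simeq\sum_lP_{jl}+\dot bJ^{-1}(\mathrm E\dot U_j)\Delta.\tag{12}
$$
Lemmas A.2(a) and A.3(c) also give $\sum_j\|\check\zeta_j-\zeta_j\|^2\prec h^2$.

Now expand $\sum_j\|\check\zeta_j\|^2$. Since $\sum_j\|\zeta_j\|^2=O_p(h)$, the error in (12) contributes $O_\prec(h^2)$.

The last term of (12) contributes $2g^T\Delta$, where $g=\sum_j(\mathrm E\dot U_j)^TJ^{-T}\dot b^T\zeta_j$. Independence gives $\mathrm E\|g\|^2\le Ch^3$, so this contribution is $O_p(h^2)$.

Lastly, $\|P_{jj}\|\le C(\|L_j\|+|\delta_j|_\infty)\|\delta_j\|$, so $\sum_j\zeta_j^TP_{jj}\prec h^2$. The remaining terms are those in (11). ∎

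### Lemma A.7 Misspecified marginal variance

*Let $\circ$ mark estimators computed after centering every $f_t$ by its mean at $\vartheta_0$. The preceding lemmas apply to them. Then $\hat\vartheta=\hat\vartheta^\circ$ and $\tilde b-\tilde b^\circ\prec1/M$. The nuclear norm of $\tilde\Omega-\tilde\Omega^\circ-\Pi$ is $O_\prec(\sqrt h/M)$, where*
$$
\Pi\succeq0,\qquad\|\Pi\|=O_p(1/M),\qquad\operatorname{tr}\Pi\prec s^2.
$$
*If the marginal variance is correct, then $\Pi=0$.*

**Proof.** Let $\iota$ be the unit vector in the $\kappa$ coordinate. Then $U_j=U_j^\circ+\mu_j\iota$ for constants $\mu_j=O(1/M)$ with sum zero, so $U=U^\circ$.

At every $\vartheta$ we have $\dot U_j\iota=-(n_j/n)\iota$ and $\ddot U[\iota,\cdot]=0$. With $a=\sum_j\mu_jn_j/n=O(1/M)$ and $\mu_j'=\mu_j-an_j/n$, it follows that
$$
\hat c=\hat c^\circ-a\iota,\qquad\check\vartheta=\check\vartheta^\circ+a\iota,\qquad\check\xi_j=\check\xi_j^\circ+\mu_j'\iota.
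$$
Here $\|\mu'\|^2\le C/M$ and $\mathrm E\|\Xi_0\mu'\|^2\le Ch/M^2$. By Lemma A.3(c), $\sum_j\mu_j'\check\xi_j^\circ\prec\sqrt h/M$.

Insert these relations into Step 4. Since $|\iota|_\infty=1$, (5) and Lemma A.2(c) give $\tilde b-\tilde b^\circ\prec1/M$. In $\tilde\Omega$, moving $\check\vartheta$ by $a\iota$ costs $O_p(h/M)$ in nuclear norm, and the two cross terms cost $O_\prec(\sqrt h/M)$. What remains is $\Pi=\|\mu'\|^2gg^T$, where
$$
g=\dot b(\check\vartheta)\iota=-b(\check\vartheta)/\{2D(\check\vartheta)\}=O_p(\rho+\sqrt h).
$$
∎

### Proof of Theorem 1

The estimator $\hat\vartheta$ is unaffected by centering. Squaring the expansion in Lemma A.3(b), with $\|Z\|^2=O_p(h)$, proves the first claim.

Under the additional assumptions, $\sigma_{1,M}\asymp\rho/\sqrt M$ and $h=o(\sigma_{1,M})$. Lemma A.1(a) gives
$$
\sum_j\mathrm E|b^T\zeta_j|^3\le C\frac{\rho\sqrt p}M\cdot\frac{\rho^2}M=C\sqrt h\Big(\frac\rho{\sqrt M}\Big)^3,\tag{13}
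$$
so Lyapunov's theorem applies. ∎

### Proof of Theorem 2

**Stage (i): Expansion.** First take centered terms. Lemmas A.4 and A.5 give
$$
\|\tilde b\|^2=\|b+Z\|^2+2\sum_{j\ne l}\zeta_j^TP_{jl}+O_\prec\big((\rho+\sqrt h)(h^{3/2}+\sqrt{h/M})\big).
$$
On subtracting (11), the sums involving $P_{jl}$ cancel. We are left with $\rho^2$, the statistic
$$
T=2b^TZ+\sum_{j\ne l}\zeta_j^T\zeta_l,
$$
and a remainder $O_\prec(s\{\sqrt Mh^{3/2}+\sqrt h\})$. By Lemma A.7, removing the centering changes $\tilde R^2$ by only $O_\prec(s/\sqrt M)$.

The two parts of $T$ are centered and uncorrelated, and $\mathrm ET^2\le\sigma^2\le Cs^2$. This proves (a).

**Stage (ii): Gaussian approximation.** For later use, Stages (ii) and (iii) assume only that $\sigma\ge s/\log^2M$. The remainder in (a) is then $o_p(\sigma)$.

Following Lindeberg's method, replace the $\zeta_j$ one at a time by independent centered Gaussian vectors $\zeta_j^*$ with the same covariances. These obey the same moment bounds. The statistic $T$ is affine in $\zeta_j$, with linear part $2\zeta_j^T(b+Z_{-j})$. At any point in the replacement, conditioning on $\zeta_j$ gives
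$$
\|\zeta_j^TZ_{-j}\|_3\le CM^{-1/2}\sqrt p/M .
$$
Together with (13), this bounds the total change in $\mathrm Ef(T/\sigma)$ by $C_f\sqrt h(s/\sigma)^3\to0$, for every $f$ with three bounded derivatives.

The Gaussian version of $T$ is $\|b+G\|^2-\rho^2-\sum_j\|\zeta_j^*\|^2$. The last sum has mean $\operatorname{tr}\Omega$ and variance at most $Cp^2/M^3\le Chs^2$. Both standardized sequences are tight, so (b) follows.

**Stage (iii): Normality and studentization.** Diagonalize $\Omega$, with eigenvalues $\lambda_k$ and corresponding coordinates $b_k$ of $b$. The logarithm of the characteristic function of $\|b+G\|^2-\rho^2-\operatorname{tr}\Omega$ at $u$ is
$$
\sum_k\Big\{-\tfrac12\log(1-2iu\lambda_k)-iu\lambda_k-\frac{2u^2\lambda_kb_k^2}{1-2iu\lambda_k}\Big\}=-\frac{u^2\sigma^2}2+O(|u|^3\lambda\sigma^2).
$$
So the standard normal limit holds whenever $\lambda/\sigma\to0$. Under (N), $\lambda/\sigma\le C/(\sqrt M\rho+\sqrt p)$, which proves sufficiency in (c).

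Conversely, suppose that $M\rho^2+p$ is bounded along a subsequence. Under (N), the Gaussian approximant in (b) is then at least $-(\rho^2+\operatorname{tr}\Omega)/\sigma\ge-C$. It cannot have a standard normal limit.

It remains to treat $\tilde\sigma$. Put $Y=b+Z$. Lemmas A.5–A.7 give
$$
\tilde b-Y\prec h,\qquad\tilde\Omega-\Omega-\Pi\prec\sqrt h/M,\qquad\operatorname{tr}\tilde\Omega^2-\operatorname{tr}\Omega^2\prec\sqrt h\,s^2.\tag{14}
$$
The last bound follows by writing the difference as $\operatorname{tr}\{(\tilde\Omega-\Omega)(\tilde\Omega+\Omega)\}$.

The linear and off-diagonal parts of $Y^T\Omega Y$ have total variance at most $4b^T\Omega^3b+2\operatorname{tr}\Omega^4\le\lambda^2\sigma^2$. Its diagonal part has variance at most $Chs^4$. Its mean is $b^T\Omega b+\operatorname{tr}\Omega^2$. Therefore
$$
4\tilde b^T\tilde\Omega\tilde b-2\operatorname{tr}\tilde\Omega^2=\sigma^2+4\tilde b^T\Pi\tilde b+O_p(\lambda\sigma)+O_\prec(\sqrt h\,s^2).\tag{15}
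$$
When $\Pi=0$ and $\lambda/\sigma\to0$, this gives $\tilde\sigma/\sigma\xrightarrow{p}1$. ∎

### Proof of Theorem 3

Since $\|\tilde b\|=\rho+O_p(\sqrt h)$, both $\tilde s/s$ and $s/\tilde s$ are $O_p(1)$. Every subsequence has a further subsequence of one of the following three kinds.

**Case 1: $\sigma\le s/k_M^2$.** Then $\tilde R^2-\rho^2=O_p(s/k_M^2)=o_p(\tilde s/k_M)$, so the coverage tends to one.

In the other two cases $\sigma>s/k_M^2$, so Stages (ii) and (iii) apply. By (14),
$$
4\tilde\lambda\rho^2+2\operatorname{tr}\tilde\Omega^2\ge\sigma^2\{1-o_p(1)\}.\tag{16}
$$

**Case 2: $\lambda/\sigma\to0$.** We have $z_{1-\alpha/2}\le\alpha^{-1/2}$. By (15) and (16), both choices of $\mathcal H(\rho^2)$ are at least $z_{1-\alpha/2}\sigma\{1-o_p(1)\}$. Asymptotic normality gives the coverage bound.

**Case 3: $\lambda/\sigma\ge c>0$.** By (14), $\tilde\lambda\ge c\sigma/2$ with probability tending to one. If the first choice of $\mathcal H$ is selected, it is at least $z_{1-\alpha/2}k_Mc\sigma/2$. With (16), this shows that $\mathcal H(\rho^2)\ge\alpha^{-1/2}\sigma\{1-o_p(1)\}$ for either choice. Chebyshev's inequality for $T$ gives the coverage bound.

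For the length, $\tilde\lambda=O_p(1/M)$, $\operatorname{tr}\tilde\Omega^2=O_p(p/M^2)$ and $\tilde\sigma=O_p(s)$. Uniformly over $r$ in the interval,
$$
|r-\rho^2|\le O_p(1)\{s+(|r-\rho^2|/M)^{1/2}\}.
$$
Since $1/M\le s$, it follows that $|r-\rho^2|=O_p(s)$.

Under the additional assumptions, $\tilde\sigma/(k_M\tilde\lambda)\xrightarrow{p}\infty$ and $\tilde s/k_M=o_p(\sigma)$. Theorem 2(c) then gives limiting coverage $1-\alpha$. ∎

### Proof of Theorem 4

Choose coordinates in which the covariates other than the intercept are centered, and let $\beta_*\in\mathbb R^{p-1}$ be their coefficients. Proposition 1 gives (R2) and (R3). The first-stage information is block diagonal, with a positive multiple of $I_p$ and a fixed positive definite $2\times2$ block. This gives (R4). The equations have only the least-squares and moment solution, so (R5) holds.

Put $\upsilon=\sigma_u^2+\sigma_e^2(1+\kappa)$, whose true value is $1$. Up to an isometry,
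$$
b(\vartheta)=\beta_*/(\|\beta_*\|^2+\upsilon)^{1/2}.
$$
The estimate $\hat\upsilon$ is the mean squared residual. Also,
$$
G_*=\hat\beta_*-\beta_*\sim N(0,\nu I/M),\qquad\nu=\tfrac12(1+1/n_0)\in[\tfrac12,1].
$$
The linear term of $\hat\upsilon-1$ is $W=n^{-1}\sum_i\{(y_i-m_i)^2-1\}$, which is uncorrelated with $G_*$. Since $\|\beta_*\|\le C$, the derivative of $b$ in $\beta_*$ has singular values bounded below. Hence $\Omega\succeq cI_{p-1}/M$ in these coordinates. This proves (N) and $\sigma_{1,M}\asymp\rho/\sqrt M$.

**(a)** Suppose that $M\rho^2\le Cp^2$ along a subsequence. If $M\rho^2$ is bounded along a further subsequence, then $(\hat R^2-\rho^2)/\sigma_{1,M}\ge-C$, which rules out the normal limit.

Otherwise $p\to\infty$. The difference $\hat R^2-\rho^2$ has the sign of
$$
\|\hat\beta_*\|^2-\|\beta_*\|^2\hat\upsilon\ \ge\ \|G_*\|^2+(2\beta_*^TG_*-\|\beta_*\|^2W).
$$
The bracket equals $2(1+\|\beta_*\|^2)^2b^TZ$. By (13), it is asymptotically centered normal, with standard deviation at most $Cp/M$. Meanwhile $\|G_*\|^2\ge p/(4M)$ with probability tending to one. Thus $\liminf\mathrm P(\hat R^2>\rho^2)>1/2$.

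**(b)** We use a standard random-sign mixture from signal detection (Baraud, 2002). Take an orthonormal basis $g_1,\dots,g_{p-1}$ with $\beta_*=\|\beta_*\|g_1$. For a small constant $a>0$, perturb $\beta_*$ by
$$
aM^{-1/2}\Big(g_1+p^{-1/4}\sum_{k=2}^{p-1}\epsilon_kg_k\Big).
$$
Every linear predictor moves by at most $C(p^{3/2}/M)^{1/2}\to0$. For every choice of signs, $\|\beta_*\|^2$ increases by
$$
2a\|\beta_*\|/\sqrt M+a^2\{1+(p-2)/\sqrt p\}/M.
$$
So all alternatives have the same estimand $\rho'^2$, with $\rho'^2-\rho^2\asymp s$. Their own rates are also of order $s$.

In this family $\hat\beta_*$ is sufficient. The chi-square divergence of the uniform mixture from the original law satisfies
$$
1+\chi^2=e^{a^2/\nu}\cosh^{p-2}\{a^2/(\nu\sqrt p)\}\le e^{2a^2+2a^4}.
$$
Choose $a$ so that the total variation distance is at most $(1-2\alpha)/2$. An estimator with uniform error $o_p(s)$ would distinguish the two laws with probability tending to one, which is impossible. Under the original law, $I_M$ contains both $\rho^2$ and $\rho'^2$ with probability at least $(1-2\alpha)/2-o(1)$.

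**(c)** Let $p$ be the largest odd integer not exceeding $M^{2/3}$, so that $h^2\asymp\sqrt p/M$. Use the discrete Fourier design on the clusters, for which $\|x_i\|^2=p$. Take $\beta_*=0$ and treat $\gamma$ as known. Step 1 then plays no role.

Our procedure is invariant under affine reparametrization and constant rescaling of the equations. We may therefore use $\vartheta=(\beta,\upsilon)$ and $U_j=M^{-1}(x_j\bar r_j,\ q_j-\upsilon)$. Here $\bar r_j$ and $q_j$ are the mean residual and mean squared residual in cluster $j$.

At $\beta=\hat\beta$ we have $\dot U=-I$, so $\xi_j=U_j$. Let
$$
\hat\nu=M^{-1}\sum_j\bar r_j^2\sim\nu\chi^2_{M-p}/M.
$$
Direct calculation gives $\hat c=(0,-h\hat\nu)$. Hence $\check\beta=\hat\beta$, and $D_*=\|G_*\|^2+\check\upsilon\xrightarrow{p}1$.

The residuals are Gaussian with bounded variance, so $\sum_j\check\xi_j\check\xi_j^T\prec1/M$. The trace of its $\beta_*$ block is $t_*=(p-1)\hat\nu/M$. Differentiating $b$ gives
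$$
\tilde b=D_*^{-1/2}G_*\{1+t_*/(2D_*)\}+O_\prec(1/M),\qquad\operatorname{tr}\tilde\Omega=t_*/D_*+O_\prec(1/M).
$$
Since $\hat\nu=\nu(1-h)+O_p(M^{-1/2})$,
$$
\tilde R^2=\{\|G_*\|^2-\nu(p-1)/M\}+\nu(1+\nu)h^2+o_p(h^2).
$$
After division by $\sigma=\nu\sqrt{2(p-1)}/M\asymp h^2$, the term in braces is asymptotically standard normal. The second term stays bounded away from zero. ∎
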